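# Worst-Case Response Time of Sequential FIFO Service Compositions under k-Wise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many services must be examined jointly to guarantee the response time of a composition. We consider $n$ services in sequence. Their response times are stationary functions of the invocation time, and requests do not overtake one another (FIFO). There are three results, all for large $n$. First, suppose that each service, whatever its past, has a fixed positive chance of needing at least $v$ time units after a fixed lag. Then the services can be coupled so that any $c\log n$ of them are *exactly independent as processes*, while the composition takes nearly $nv$ or more with probability at least $1-1/n$. Second, if these services also have a common law with an exponential moment, independence of order $\Theta(\log n)$ is necessary and sufficient to guarantee a deadline $un$, for any fixed $u$ between the mean and $v$. Without time dependence, order two suffices. Third, for $k$-wise independent M/M/1 queues of a fixed load, the worst-case response time quantile is $\Theta(n(1+(\log n)/k))$ for all $1\le k\le n$.

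Keywords: QoS, SLA, Service Composition, Quantile Estimation, Limited Independence, FIFO.

## 1. Introduction

The provider of a composite service usually has to promise a response time before the composition has ever run. The promise takes the form of a service level agreement (SLA): a deadline is met with probability at least $\tau$. What the provider knows is the monitored Quality of Service (QoS) of the elementary services.

Two kinds of composition rules are in common use. *Hard* rules add up bounds for the individual services and tend to be pessimistic. *Soft* rules convolve their distributions and assume independence [12, 15]. Geebelen et al. [10] pointed out that real services are dependent, and that the moment at which a service is invoked depends on the response times of its predecessors. They therefore simulate the entire workflow on the aligned time series of all its services.

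This leaves open how much of that joint information is needed. Suppose a provider has established that every two services are independent, or every ten. Is the soft rule then approximately right? For a service law $\nu$, the quantity to determine is

$$Q_\tau(n,k)=\sup\big\{\tau\text{-quantile of }RT\big\},\tag{1}$$

where $RT$ is the response time of $n$ services in sequence, and the supremum is over all jointly stationary systems in which any $k$ services are independent with law $\nu$.

If response times did not vary over time, the answer would be immediate. With mean $\mu$ and finite variance, Chebyshev's inequality gives $n\mu+O(\sqrt n)$ already for $k=2$.

We show that time dependence changes this answer. The main result, Theorem 4, concerns stationary FIFO services for which a response time of at least $v$ remains possible after every history (Definition 1). For fixed $u<v$ it constructs a coupling that is independent up to order $c\log n$ and has $RT>un$ with high probability. When $\nu$ has an exponential moment, a simple block argument gives an upper bound that matches the order $\log n$. For M/M/1 queues the two bounds yield

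$$Q_\tau(n,k)=\Theta\!\Big(n\Big(1+\frac{\log n}{k}\Big)\Big),\qquad 1\le k\le n.\tag{2}$$

The lower bound has the following properties:

- The independence is exact and concerns entire trajectories. No amount of monitoring of any $k$ services distinguishes the system from an independent one.
- The services are not designed for the purpose. Their laws can be prescribed, subject only to Definition 1.
- It applies to every predictor whose input consists of joint laws of $k$ services at a time.

Section 2 discusses earlier work, and Section 3 illustrates the effect on a small example. Section 4 fixes the model. Section 5 proves the upper bound and Section 6 the lower bound. Section 7 derives (2) and the consequences for prediction. Section 8 lists open questions.

## 2. Applicability & Related Work

The problem touches three lines of research.

The first is QoS aggregation. Rosario et al. [15] and Hwang et al. [12] compose independent distributions. At the other extreme, Blanchet et al. [5] bound the quantiles of a sum whose terms have known marginals and arbitrary dependence. Such bounds do not apply directly to the setting of [10], because the response time that a request meets need not have the distribution that a monitor records.

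The second is stochastic network calculus. End-to-end delay bounds grow linearly in the number of independent servers [9]. Burchard, Liebeherr and Ciucu [7] showed that the growth can be $\Theta(n\log n)$ without independence. In their lower bound a packet keeps the same service time at every node, so the dependence is visible in any two nodes. Partial independence assumptions have been used to improve upper bounds [6, 8]. In our model, (2) has these two scaling laws as its endpoints and gives the order everywhere between them. In particular, $n\log n$ growth persists under independence of any fixed order.

The third is the theory of limited independence. The closest work is by Benjamini, Gurel-Gurevich and Peled [2]. They showed that $k$-wise independent site percolation can have an infinite cluster at any positive density. For crossings of an $n\times n$ grid, they placed the required order of independence between $2^{\sqrt{\log\log n}}$ and $\omega(\log n)$. Their condition constrains $k$ sites, whereas ours constrains $k$ infinite rows of a grid.

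Our construction borrows three ideas:

- The counting argument that doubles the order of independence is that of the $(u\mid u+v)$ construction used in [2].
- Removing small correlations by mixing in a correction, bounded through hypercontractivity, follows O'Donnell and Zhao [14].
- Unpredictable paths are due to Benjamini, Pemantle and Peres [4]. We use a random drift in the manner of Häggström and Mossel [11]. Arias-Castro et al. [1] used such paths to make a planted trail hard to detect.

The new step is a recursion that combines these ideas (Theorem 2). It doubles the order of exact independence while only squaring the number of services, and its losses are summable.

## 3. Motivation

### 3.1. Running Example

A file is collected by a courier, examined, and collected by a second courier. The couriers call once a day, at times $\phi_1+\mathbb Z$ and $\phi_3+\mathbb Z$, and take the files that arrived strictly earlier. The examination takes time $U$. Let $\phi_1$ and $U$ be independent and uniform on $[0,1)$, and let $\phi_3=\phi_1+U \bmod 1$.

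Each service has a uniform response time, and any two services are independent. Yet every file just misses the second courier. Table 1 shows the effect.

| | Mean | 99% quantile | Probability of exceeding 2.61 |
|---|---|---|---|
| Soft rule | 1.5 | 2.61 | 1% |
| Actual | 2.0 | 2.86 | about 8% |

Table 1: Response time in days for three pairwise independent services.

### 3.2. Short vs. Long Compositions

With $k-1$ examinations between the couriers, the example becomes $k$-wise independent. Similar modular constraints appear in [3]. Only one service in $k+1$ is then slowed down, so the relative error is $O(1/k)$. This suggests that a moderate $k$ is enough.

For long compositions the suggestion is wrong. Imagine slow moments of successive services, arranged so that a request delayed by one arrives at the next. By the FIFO property, no later request can get ahead of this trail. If the trails are long, a few of them hold back almost all requests. The difficulty, addressed in Section 6, is to plant them without changing the joint law of any $k$ services.

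## 4. QoS Considerations

### 4.1. QoS for Elementary Services

A *service* is a stationary random function $d:\mathbb R\to[0,\infty)$ such that $t\mapsto t+d(t)$ is nondecreasing and right-continuous. A request submitted at time $t$ is completed at time $t+d(t)$. As in [10], the request does not itself alter $d$.

**Definition 1.** Let $\ell>0$ and let $G\ge2$ be an integer. A level $v\in[0,\ell]$ is *$(\ell,G)$-possible* for a service if

$$Pr\big(d(\ell)\ge v\ \big|\ d(s),\,s\le0\big)\ge 1/G\quad\text{almost surely.}\tag{3}$$

For a uniformly ($\phi$-)mixing service, every $v$ with $Pr(d(0)\ge v)>0$ satisfies (3) for suitable $\ell$ and $G$. Section 7 verifies the condition for M/M/1 queues.

### 4.2. QoS for Composite Services

A *composition* is a jointly stationary family of services $d_1,\dots,d_n$, invoked in sequence:

$$s_0=t,\qquad s_i=s_{i-1}+d_i(s_{i-1}),\qquad RT(t)=s_n-t.\tag{4}$$

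We write $RT=RT(0)$. The composition is *$k$-wise independent* if any $k$ of the random functions $d_i$ are mutually independent. Throughout, $\tau\in(0,1)$ is fixed and $\varepsilon=1-\tau$. The $\tau$-quantile of $X$ is $\inf\{x:Pr(X\le x)\ge\tau\}$.

## 5. Simulated QoS for Blocks of Services

The upper bound applies the simulation of [10] within blocks and a hard rule between them. Split the composition into $J=\lceil n/k\rceil$ blocks of at most $k$ consecutive services. Let $R_j(t)$ be the response time of block $j$ when started at time $t$, and let $q_j$ be the $(1-\varepsilon/J)$-quantile of $R_j(0)$. The *block prediction* is $q_1+\dots+q_J$. Its analysis uses only the union and Chernoff bounds.

**Theorem 1.** *Let $1\le k\le n$. Every composition satisfies $Pr(RT>\sum_jq_j)\le\varepsilon$. If it is $k$-wise independent with a common law, and $\Lambda(\theta)=\log E\,e^{\theta d(0)}$ is finite for some $\theta>0$, then*

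$$\sum_jq_j\le\frac n\theta\Big(\Lambda(\theta)+\frac2k\log\frac n\varepsilon\Big).\tag{5}$$

**Proof.** Put $t_j=q_1+\dots+q_j$ and $t_0=0$. These times are deterministic. By stationarity and the union bound, $R_j(t_{j-1})\le q_j$ for all $j$ with probability at least $1-\varepsilon$. On this event, FIFO and induction show that the request leaves block $j$ by time $t_j$.

Within an independent block, each service is independent of the time at which it is invoked. Hence $R_j(0)$ is a sum of $n_j$ independent copies of $d(0)$, where $n_j$ is the block size. The Chernoff bound gives $\theta q_j\le n_j\Lambda(\theta)+\log(J/\varepsilon)$. Summing and using $J\le\min(n,2n/k)$ gives (5). ∎

## 6. Slow Compositions of k-Wise Independent Services

Section 6.1 states a version of the problem for finite arrays, and Section 6.2 provides two tools. Section 6.3 doubles the order of independence, and Section 6.4 iterates this step. Section 6.5 returns to services.

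### 6.1. Arrays, Barriers and Tiles

An $m\times w$ *array* has entries $x_{i,c}\in\mathbb Z_G$, for $1\le i\le m$ and $0\le c<w$. Rows will stand for services, columns for moments in time, and zeros for slow moments.

A *run* through $x$ is a real sequence $z_0,\dots,z_m$ such that, for every $i$,

$$z_i\ge z_{i-1}-1,\qquad\text{and}\qquad z_i\ge c\ \text{ whenever }x_{i,c}=0\text{ and }z_{i-1}\ge c.\tag{6}$$

The array is a *barrier* if every run with $z_0\ge w$ has $z_m\ge0$. A run through an array restricts, after translation, to a run through any rectangle in it.

For $\sigma\in\mathbb Z_G^m$, let $x+\sigma$ be the array obtained by adding $\sigma_i$ to every entry of row $i$. The *orbit* of $x$ consists of these $G^m$ arrays. Let $\omega=e^{2\pi\sqrt{-1}/G}$. The *components* of a function $f$ on arrays are

$$f_\chi(x)=G^{-m}\sum_\sigma f(x+\sigma)\,\omega^{-\chi\cdot\sigma},\qquad\chi\in\mathbb Z_G^m.$$

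The *degree* $|\chi|$ is the number of nonzero coordinates of $\chi$. This is the Fourier decomposition on each orbit. Thus $f=\sum_\chi f_\chi$, each $|f_\chi|$ is constant on orbits, and $f_\chi$ has mean zero on each orbit when $\chi\ne0$.

For $0<\rho\le1$ and an orbit $O\ni x$, put

$$\|f\|_{O,\rho}^2=\sum_\chi\rho^{|\chi|}|f_\chi(x)|^2.$$

Let $\|f\|_\rho^2$ be the average of this quantity over all orbits, with inner product $\langle\cdot,\cdot\rangle_\rho$. For $\rho=1$ these are ordinary mean squares. Three facts follow directly from the definitions:

- If $f$ depends only on certain columns, so do its components.
- Multiplication by the indicator of a union of orbits commutes with taking components, and does not increase $\|\cdot\|_\rho$.
- For products of functions of disjoint groups of rows, components and inner products factor over the groups.

Call $f$ *$D$-hidden* if $f\ge0$, $f_0\equiv1$, and $f_\chi\equiv0$ for $1\le|\chi|<D$. Such an $f$ is a probability density with respect to the uniform distribution on arrays.

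Under a $D$-hidden density, any $D-1$ rows are independent and uniform. Indeed, a function $g$ of these rows has only components of degree less than $D$. With $E$ denoting the uniform average, $E[fg]=E[f_0g_0]=E[g]$.

**Definition 2.** An *$(m,w,D,\rho,\eta)$-tile* consists of a $D$-hidden function $f$ on $m\times w$ arrays and a union of orbits $\mathcal E$, such that:

- $\|f-1\|_\rho\le1$;
- $\mathcal E$ has uniform measure at most $\eta$;
- every $x\notin\mathcal E$ with $f(x)>0$ is a barrier.

Because $f_0\equiv1$, the set $\mathcal E$ has the same probability under $f$ as under the uniform distribution. A sample from $f$ is therefore a barrier with probability at least $1-\eta$.

### 6.2. Bounded Corrections and Unpredictable Paths

We use the following form of hypercontractivity [13, Theorem 10.21]. A real function $g$ on $\mathbb Z_G^m$ of degree at most $t$ satisfies $E[g^4]\le(9G)^t(E[g^2])^2$.

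The first lemma is a variant of the correction in [14], proved by the classical device of repeated truncation.

**Lemma 1.** *Let $\psi$ be a real function on an orbit $O$ whose components all have degree less than $2D$. There is a real function $\varphi$ on $O$ with the same components in degrees less than $2D$, such that*

$$\max|\varphi|\le(9G)^D\|\psi\|_{O,1},\qquad\|\varphi\|_{O,\rho}^2\le5\|\psi\|_{O,\rho}^2\quad\text{for all }0<\rho\le1.$$

**Proof.** Put $B=(9G)^D$ and $\psi^{(0)}=\psi$. Given $\psi^{(j)}$, let $s_j=\|\psi^{(j)}\|_{O,1}$, and stop if $s_j=0$. Let $\varphi^{(j)}$ be $\psi^{(j)}$ clipped to $[-Bs_j/2,Bs_j/2]$. Let $\psi^{(j+1)}$ be the part of $\psi^{(j)}-\varphi^{(j)}$ of degree less than $2D$.

Since $(|y|-s)_+\le y^2/(4s)$, hypercontractivity gives

$$s_{j+1}\le\frac{Bs_j^2}{2Bs_j}=\frac{s_j}2.$$

Hence $\varphi=\sum_j\varphi^{(j)}$ satisfies $\max|\varphi|\le Bs_0$ and $\|\varphi\|_{O,1}\le2s_0$.

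The low-degree part of $\varphi^{(j)}$ is $\psi^{(j)}-\psi^{(j+1)}$, so the low-degree part of $\varphi$ is $\psi$. The other components contribute at most $4\rho^{2D}s_0^2\le4\|\psi\|_{O,\rho}^2$ to $\|\varphi\|^2_{O,\rho}$. ∎

The second lemma is a finite version of the random drift construction of [11].

**Lemma 2.** *Let $M=2^r$ and $0<a\le1/2$, with $r$ and $L=aM$ positive integers. Put $\beta=a^2/(40r^2)$. There are random integers $0\le Y_1\le\dots\le Y_M\le2L-1$ such that $Pr(Y_b=y)\le1/L$ for all $b$ and $y$, and, for an independent copy $Y'$,*

$$E\prod_{b=1}^M\big(1+2\beta\,\mathbf 1\{Y_b=Y'_b\}\big)\le\frac{10}9.\tag{7}$$

**Proof.** Take $X$ uniform on $\{0,\dots,L-1\}$ and variables $U_{s,j}$ uniform on $[0,1]$, all independent. Set

$$Y_b=X+\Big\lfloor\frac ar\sum_{s=0}^{r-1}\sum_{e=1}^bU_{s,\lceil e/2^s\rceil}\Big\rfloor.$$

The range, the monotonicity and the bound $1/L$ are immediate.

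Let $b<b+g\le M$. The integers in $(b,b+g]$ contain a dyadic interval of some length $2^s>g/4$, with $s<r$. The variable $U_{s,j}$ of that interval does not affect $Y_1,\dots,Y_b$. It enters the sum for $Y_{b+g}$ with coefficient $a2^s/r$. Conditioning on all other variables gives

$$Pr(Y_{b+g}=y\mid Y_1,\dots,Y_b)\le\frac{4r}{ag}.$$

These bounds sum over $1\le g<M$ to at most $\Gamma=4r^2/a$. Also $M/L\le\Gamma$. Conditioning on $Y'$ therefore gives

$$\sum_{b_1<\dots<b_t}Pr\big(Y_{b_1}=Y'_{b_1},\dots,Y_{b_t}=Y'_{b_t}\big)\le\Gamma^t.$$

Expanding the product bounds the left side of (7) by $\sum_{t\ge0}(2\beta\Gamma)^t$, and $2\beta\Gamma=a/5\le1/10$. ∎

### 6.3. Doubling the Order of Independence

We stack $M$ bands of $m$ rows and plant the old tile once in most bands, along an unpredictable path. The remaining bands cancel the low-degree effect of the planting. They are gaps in the barrier, so after each gap the path retreats far enough to catch the run again.

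**Theorem 2.** *Suppose an $(m,w,D,\rho,\eta)$-tile exists. Let $M=2^r$ and $1/a$ be powers of two with $2\le1/a\le M$, and assume*

$$\frac wm+10a\le1,\qquad\Big(\frac{9G}\rho\Big)^{2D}\le\frac{a^4M}2,\qquad Mm\,\eta\le\frac a2.\tag{8}$$

*Put $\beta=a^2/(40r^2)$ and $\rho'=\rho\beta^{1/D}$. Then an $(Mm,\,w',\,2D,\,\rho',\,e^{-aM})$-tile exists, with $w'/(Mm)\le w/m+10a$.*

**Proof.** Let $(f,\mathcal E)$ be the given tile and put $h=f-1$. All components of $h$ have degree at least $D$, so

$$\|h\|_\rho^2\le1,\qquad\|h\|_{\rho'}^2\le\beta.$$

*Step 1: layout.* Put $L=aM$, $\Delta=\lceil m/w\rceil$, $K=M+2L+4L\Delta$ and $w'=Kw$. Then

$$\frac{w'}{Mm}=\frac wm(1+2a+4a\Delta)\le\frac wm+10a\le1.$$

In particular $K\le Mm$.

Split an $Mm\times w'$ array into *bands* $x^1,\dots,x^M$ of $m$ consecutive rows. Split band $b$ from left to right into $m\times w$ arrays $x^{b,0},\dots,x^{b,K-1}$. Under the uniform distribution these arrays are independent, and every component of $h$ has mean zero. So for real numbers $t_c$ and any $0<\varrho\le1$,

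$$\Big\|\sum_ct_c\,h(x^{b,c})\Big\|_\varrho^2=\sum_ct_c^2\,\|h\|_\varrho^2.\tag{9}$$

*Step 2: the new density.* Take $Y$ from Lemma 2 and put $Y_{M+1}=Y_M$. Take an independent uniform residue $\Theta$ modulo $1/a$.

Some bands will be *flagged*, by a rule that depends only on the orbit of the array. Band $b$ is a *gap* if it is flagged or if $b\equiv\Theta \pmod{1/a}$. For $1\le b\le M+1$ define

$$N_b=\min\big(4L,\ \text{number of gaps before band }b\big),\qquad\gamma_b=K-b-Y_b-\Delta N_b.$$

The choice of $K$ ensures $0\le\gamma_b\le K-1$.

The flags are defined in order. Suppose those of bands $1,\dots,b-1$ are fixed. With probabilities taken over $(Y,\Theta)$, put

$$\pi_b(c)=Pr(\gamma_b=c,\ b\not\equiv\Theta).$$

Then $\sum_c\pi_b(c)=1-a$. Conditioning on $\Theta$ shows that $\pi_b(c)\le1/L$.

Let $\psi_b$ be the part of degree less than $2D$ of $\sum_c\pi_b(c)h(x^{b,c})$, viewed as a function of band $b$. By (9),

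$$\|\psi_b\|_1^2\le\rho^{-2D}\|\psi_b\|_\rho^2\le\frac{\rho^{-2D}}L,\qquad\|\psi_b\|_{\rho'}^2\le\frac\beta L.\tag{10}$$

Let $O_b$ be the orbit of $x^b$. Flag band $b$ if some $x^{b,c}$ lies in $\mathcal E$, or if $(9G)^D\|\psi_b\|_{O_b,1}>a$.

On every unflagged orbit, apply Lemma 1 to $\psi_b$. This gives a function $\varphi_b$ with $|\varphi_b|\le a$. Define

$$g_b=\begin{cases}1&\text{if band }b\text{ is flagged},\\ 1-\varphi_b(x^b)/a&\text{if it is unflagged and }b\equiv\Theta,\\ f(x^{b,\gamma_b})&\text{otherwise},\end{cases}\qquad f'=E_{Y,\Theta}\prod_{b=1}^Mg_b.\tag{11}$$

*Step 3: $f'$ is $2D$-hidden.* Fix an orbit of the whole array, which fixes all flags. For each $(Y,\Theta)$, the factor $g_b$ is then a nonnegative function of band $b$ alone. It has $(g_b)_0=1$ and no components of degree $1,\dots,D-1$.

Write $\chi=(\chi_1,\dots,\chi_M)$ by bands. Then

$$f'_\chi=E_{Y,\Theta}\prod_b(g_b)_{\chi_b}.$$

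Hence $f'\ge0$ and $f'_0=1$. Moreover, $f'_\chi=0$ whenever some band has $1\le|\chi_b|<D$.

In every other case with $1\le|\chi|<2D$, exactly one $\chi_b$ is nonzero, because two would give degree at least $2D$. Then $f'_\chi$ is the $\chi_b$-component of $E_{Y,\Theta}\,g_b$. For a flagged band this average is $1$. For an unflagged band it is

$$a\Big(1-\frac{\varphi_b}a\Big)+\sum_c\pi_b(c)\big(1+h(x^{b,c})\big)=1+\sum_c\pi_b(c)h(x^{b,c})-\varphi_b.$$

By the choice of $\varphi_b$, this has no components of degree $1,\dots,2D-1$.

*Step 4: few bands are flagged.* Under the uniform distribution, band $b$ is independent of the earlier flags. By Markov's inequality, (10) and (8), its conditional probability of being flagged is at most

$$K\eta+\frac{(9G/\rho)^{2D}}{a^2L}\le a.\tag{12}$$

The number $F$ of flags therefore satisfies $E\,e^F\le(1+a(e-1))^M\le e^{2L}$. So $\mathcal E'=\{F>3L\}$ is a union of orbits of measure at most $e^{-L}$.

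*Step 5: barriers.* Let $x\notin\mathcal E'$ and $f'(x)>0$. Choose $(Y,\Theta)$ for which all $g_b$ are positive. Exactly $L$ bands have $b\equiv\Theta$. There are thus at most $4L$ gaps, and $N_b$ counts the earlier gaps exactly.

Take a run with $z_0\ge w'$. We show by induction that $z_{(b-1)m}\ge(\gamma_b+1)w$ for $1\le b\le M+1$. This holds for $b=1$.

- If band $b$ is not a gap, then $x^{b,\gamma_b}\notin\mathcal E$ and $f(x^{b,\gamma_b})>0$. This array is a barrier, so $z_{bm}\ge\gamma_bw$. Also $\gamma_{b+1}\le\gamma_b-1$.
- If band $b$ is a gap, the run falls by at most $m\le\Delta w$ within it. Also $\gamma_{b+1}\le\gamma_b-\Delta$.

In both cases the claim passes to $b+1$. Hence $z_{Mm}\ge0$, and $x$ is a barrier.

*Step 6: the norm.* All norms in this step have parameter $\rho'$. We must show $\|f'\|^2\le2$. By convexity it suffices to show this for $f^\vartheta=E_Y\prod_bg_b$, with $\Theta=\vartheta$ fixed.

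Fix a pattern $\kappa$ of flags. Let $A_b$ be the set of values of band $b$ that receive flag $\kappa_b$ when the earlier flags follow $\kappa$. Let $p_b$ be its uniform measure. The sets $A^\kappa=A_1\times\dots\times A_M$ are unions of orbits and partition the arrays. Therefore

$$\|f^\vartheta\|^2=\sum_\kappa\|\mathbf 1_{A^\kappa}f^\vartheta\|^2,\qquad\sum_\kappa\prod_bp_b=1.$$

On $A^\kappa$, each $\gamma_b$ equals a constant minus $Y_b$. Let $u_{b,c}$ be $\mathbf 1_{A_b}g_b$ with $c$ in place of $\gamma_b$. Form the Gram matrices $H_b(c,c')=\langle u_{b,c},u_{b,c'}\rangle$. Since inner products factor over bands,

$$\|\mathbf 1_{A^\kappa}f^\vartheta\|^2=E_{Y,Y'}\prod_bH_b(\gamma_b,\gamma'_b),\tag{13}$$

where $\gamma'$ is built from an independent copy $Y'$. This is the quadratic form of $H_1\otimes\dots\otimes H_M$, evaluated at the probability vector of $(\gamma_1,\dots,\gamma_M)$.

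Write $\mathbf J$ for the all-ones matrix, $\mathbf I$ for the identity and $\preceq$ for the positive semidefinite order. By (12), unflagged bands have $p_b\ge1/2$. There are three cases.

- A flagged band has $H_b=p_b\mathbf J$.
- An unflagged band with $b\equiv\vartheta$ has $H_b=(p_b+a^{-2}\|\mathbf 1_{A_b}\varphi_b\|^2)\mathbf J$. Lemma 1 and (10) give $H_b\preceq p_b\big(1+10\beta/(a^2L)\big)\mathbf J$.
- For any other band, $H_b-p_b\mathbf J$ is the Gram matrix of the functions $\mathbf 1_{A_b}h(x^{b,c})$. By (9), $\|\mathbf 1_{A_b}\sum_ct_ch(x^{b,c})\|^2\le\beta\sum_ct_c^2$. Hence $H_b\preceq p_b(\mathbf J+2\beta\mathbf I)$.

At most $L$ bands fall under the second case. Tensor products of positive semidefinite matrices preserve $\preceq$, and $\mathbf J\preceq\mathbf J+2\beta\mathbf I$. So (13) and (7) give

$$\|\mathbf 1_{A^\kappa}f^\vartheta\|^2\le e^{10\beta/a^2}\cdot\frac{10}9\prod_bp_b\le\frac{10}9e^{1/4}\prod_bp_b\le2\prod_bp_b.$$

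Summing over $\kappa$ gives $\|f'\|^2\le2$. Hence $\|f'-1\|^2=\|f'\|^2-1\le1$, and $(f',\mathcal E')$ is the required tile. ∎

### 6.4. Iterating the Construction

Each doubling multiplies $\rho$ by $\beta^{1/D}$. The exponents $1/D$ decrease geometrically, so $\rho$ stays bounded away from zero. This is what makes the order of independence logarithmic in the number of rows.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. For all $G\ge2$ and $0<\alpha\le1/2$, there are $(m_j,w_j,2^j,\rho_j,\eta_j)$-tiles for $j=0,1,\dots$, with $m_j$ strictly increasing and*

$$m_j\le(G/\alpha)^{C_12^j},\qquad w_j\le\alpha m_j,\qquad\eta_j\le\exp\big(-m_{j+1}^{3/16}\big).$$

**Proof.** Let $m_0$ be the power of two in $[21/\alpha,42/\alpha)$, and let $w_0=1$. Let $f$ be $G^{m_0}$ times the indicator of the all-zero column, which is a barrier. Here $f_0=1$ and $|f_\chi|=1$ for every $\chi$. For $\rho_0=1/(2Gm_0)$ we get

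$$\|f\|_{\rho_0}^2=\big(1+(G-1)\rho_0\big)^{m_0}\le2.$$

This is a tile with $D=1$ and $\eta_0=0$.

At stage $j$ we apply Theorem 2 with

$$a_j=2^{-j}/m_0,\qquad M_j=2^{r2^j},\qquad r=\lfloor C_1\log_2(G/\alpha)\rfloor.$$

Then $\beta_j=16^{-j}/(40m_0^2r^2)$. Since $\sum_{j\ge0}2^{-j}=\sum_{j\ge0}j2^{-j}=2$, every $\rho_j$ is at least

$$\rho_*=\rho_0\,(640m_0^2r^2)^{-2}.$$

Choose $C_1$ so large that

$$2^r\ge32m_0^4(9G/\rho_*)^2,\qquad\text{and}\qquad y^{9/4}e^{-y^{3/8}}\le\tfrac12\ \text{ for all }y\ge2^r.\tag{14}$$

An absolute constant suffices, because $G/\alpha\ge4$ and $32m_0^4(9G/\rho_*)^2$ is a constant multiple of $G^4m_0^{14}r^8$.

We now check (8) inductively. The first condition holds because

$$\frac{w_j}{m_j}+10a_j\le\frac1{m_0}+10\sum_{i\ge0}a_i=\frac{21}{m_0}\le\alpha.$$

For the second, raise the first inequality of (14) to the power $2^j$ and use $(32m_0^4)^{2^j}\ge2a_j^{-4}$. This also gives $a_j\ge M_j^{-1/4}$, and so $1/a_j\le M_j$.

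For the third, note that $m_j=m_02^{r(2^j-1)}\le M_j$. For $j\ge1$ we have $\eta_j=e^{-a_{j-1}M_{j-1}}\le e^{-M_j^{3/8}}$, and this bound is trivial for $j=0$. By (14),

$$M_jm_j\eta_j\le M_j^2e^{-M_j^{3/8}}\le\tfrac12M_j^{-1/4}\le a_j/2.$$

The stated bounds now follow from $m_j\le M_j$ and $m_{j+1}\le M_j^2$. ∎

### 6.5. From Arrays to Services

**Theorem 4 (main theorem).** *There is an absolute constant $C$ with the following property. Let $\nu_1,\dots,\nu_n$ be laws of stationary FIFO services, and let $v_i$ be $(\ell,G)$-possible for $\nu_i$. Let $0<\alpha\le1/2$, $k\ge1$ and $n\ge(G/\alpha)^{Ck}$. Then there is a $k$-wise independent composition in which $d_i$ has law $\nu_i$ and*

$$Pr\Big(RT\ge\sum_{i=1}^nv_i-3\alpha\ell n\Big)\ge1-\frac1n.\tag{15}$$

**Proof.** *Step 1: the tile.* In Theorem 3, the least $j$ with $2^j>k$ has $m_j\le(G/\alpha)^{2C_1k}$. This is at most $\alpha n$ if $C\ge2C_1+1$.

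Take the largest $j$ with $m_j\le\alpha n$, and write $f,m,w,\eta$ for the data of that tile. Then $2^j>k$ and $m_{j+1}>\alpha n\ge\sqrt n$. Since $n\ge4^C$, a large enough $C$ gives $\eta\le\exp(-n^{3/32})\le n^{-2}$.

*Step 2: labelling one service.* Put $V_i=v_1+\dots+v_i$ and $V_0=0$. For $d_i$ with law $\nu_i$ and $c\in\mathbb Z$, define

$$I_c=\mathbf 1\{d_i(V_{i-1}+c\ell)\ge v_i\},\qquad P_c=Pr(I_c=1\mid I_{c-1},I_{c-2},\dots).$$

By (3) and stationarity, $P_c\ge1/G$. We may take $P_c$ to be the same function of the past for every $c$.

Take independent auxiliary variables $\xi_c$, uniform on $[0,1]$, and $\zeta_c$, uniform on $\mathbb Z_G\setminus\{0\}$. Give $c$ the label $0$ if $I_c=1$ and $\xi_c\le1/(GP_c)$. Otherwise give it the label $\zeta_c$.

Given all earlier values of $I$, $\xi$ and $\zeta$, each label is uniform. The labels are therefore independent and uniform. A zero label at $c$ implies $d_i(V_{i-1}+c\ell)\ge v_i$. The joint law of service and labels is invariant under shifting time by $\ell$ and labels by one place.

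*Step 3: the coupling.* Form an array with $n$ rows and columns indexed by $\mathbb Z$. Group the rows into $B=\lfloor n/m\rfloor$ layers of $m$ consecutive rows, followed by fewer than $m$ leftover rows. Cut each layer into $m\times w$ rectangles at the multiples of $w$. Fill the rectangles with independent samples from $f$, and fill the leftover rows with independent uniform entries.

Any $k$ rows of this array are independent and uniform, because this holds within every rectangle. Given the array, draw the services independently: $d_i$ is drawn from its conditional law in Step 2, given that its labels equal row $i$.

Each pair consisting of $d_i$ and row $i$ then has the law of Step 2, and any $k$ such pairs are independent. The joint law of all the services is invariant under time shifts by $w\ell$.

*Step 4: the response time.* Fix a start time $t$. With $s_i$ as in (4), put $z_i=(s_i-V_i)/\ell$.

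This sequence is almost surely a run. First, $s_i\ge s_{i-1}$ and $v_i\le\ell$ give $z_i\ge z_{i-1}-1$. Second, suppose $x_{i,c}=0$ and $z_{i-1}\ge c$. Then $s_{i-1}\ge V_{i-1}+c\ell$, and FIFO gives

$$s_i\ge V_{i-1}+c\ell+d_i(V_{i-1}+c\ell)\ge V_i+c\ell,$$

that is, $z_i\ge c$.

Let $c_0=\lfloor z_0/w\rfloor$. In layer $b$, consider the rectangle with columns $[(c_0-b)w,\,(c_0-b+1)w)$. With probability at least $1-n\eta\ge1-1/n$, all $B$ of these rectangles are barriers.

On this event, induction gives $z_{bm}\ge(c_0-b)w$ for all $b\le B$. The leftover rows cost at most $m$. Since $w\le\alpha m$ and $m\le\alpha n$,

$$z_n-z_0\ge-(Bw+w+m)\ge-3\alpha n.$$

Hence $RT(t)=V_n+\ell(z_n-z_0)\ge V_n-3\alpha\ell n$.

*Step 5: stationarity.* Shift all services by one common independent time, uniform on $[0,w\ell)$. The system becomes jointly stationary. The law of any $k$ services is a product of stationary laws, so it is unchanged. The bound of Step 4 holds for every $t$, so it also holds after the shift. This proves (15). ∎

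## 7. Consequences for QoS Prediction

### 7.1. The Order of Independence Needed for an SLA

**Corollary 1.** *Let $\nu$ be the law of a stationary FIFO service with mean $\mu$ and a finite exponential moment. Suppose that some $v>\mu$ is $(\ell,G)$-possible, and fix $u\in(\mu,v)$. As $n\to\infty$, the least $k$ with $Q_\tau(n,k)\le un$ is $\Theta(\log n)$.*

**Proof.** Since $\Lambda(\theta)/\theta\to\mu$ as $\theta\downarrow0$, we can fix $\theta$ with $\Lambda(\theta)<\theta u$. By Theorem 1, any $k\ge2\log(n/\varepsilon)/(\theta u-\Lambda(\theta))$ suffices.

Conversely, fix $\alpha\le1/2$ with $3\alpha\ell<v-u$. Suppose that $k\le\log n/(C\log(G/\alpha))$ and $1/n<\tau$. Theorem 4 then gives $Q_\tau(n,k)\ge n(v-3\alpha\ell)>un$. ∎

For a bounded, uniformly mixing service, $v$ can be taken arbitrarily close to the largest possible response time. So whenever $k=o(\log n)$, the ratio $Q_\tau(n,k)/n$ tends to that largest value. In this range no valid guarantee improves, to first order, on adding the worst cases.

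### 7.2. Compositions of Queues

Let $d(t)$ be the stationary workload of an M/M/1 queue with arrival rate $\lambda\in(0,1)$ and mean job size one. This is the response time of a request of negligible size. It is FIFO, and $Pr(d(0)>x)=\lambda e^{-(1-\lambda)x}$.

**Corollary 2.** *For this service there are positive constants $c'$, $C'$ and $n_0$, depending only on $\lambda$ and $\tau$, such that for all $n\ge n_0$ and $1\le k\le n$,*

$$c'n\Big(1+\frac{\log n}k\Big)\le Q_\tau(n,k)\le C'n\Big(1+\frac{\log n}k\Big).$$

**Proof.** The upper bound is Theorem 1 with $\theta=(1-\lambda)/2$.

For the lower bound, let $v\ge1$. A job of size at least $v+1$ arriving in $(v-1,v]$ forces $d(v)\ge v$. This event is independent of the past up to time $0$, and has probability at least $(1-e^{-\lambda})e^{-v-1}$. Hence $v$ is $(v,G)$-possible for some $G$ with $\log(6G)\le c_1v$, where $c_1$ depends only on $\lambda$.

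Put $v=\log n/(Cc_1k)$. If $v\ge1$, Theorem 4 with $\alpha=1/6$ gives $Q_\tau(n,k)\ge nv/2\ge n(1+v)/4$.

If $v<1$, then $(\log n)/k$ is bounded. Fully independent services give $Q_\tau(n,k)\ge n\mu/2$ for large $n$, by the law of large numbers. ∎

### 7.3. Predictors of Limited Order

A *predictor of order $k$* receives the exact joint law of every set of $k$ services and returns a deadline. It is *valid* if, for every composition, this deadline is exceeded with probability at most $\varepsilon$.

**Corollary 3.** *On $n$ fully independent services of law $\nu$, every valid predictor of order $k$ returns at least $Q_\tau(n,k)$. The block prediction is valid and has order $k$. On independent M/M/1 queues as in Corollary 2, with $n\ge n_0$, it is within a constant factor of the best valid predictor of order $k$, for every $k$.*

**Proof.** All $k$-wise independent compositions with law $\nu$ give the predictor the same input as the independent one. Its output must therefore be at least the $\tau$-quantile of each of them. The other claims follow from Theorem 1 and Corollary 2. ∎

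In the terminology of [10], this forces a choice between the two types of error. Consider a predictor of fixed order, a long sequence of M/M/1 queues, and a deadline of twice the mean $n\mu$. If the predictor rejects this deadline, it makes a type I error on the independent system with probability tending to one. If it accepts, it makes a type II error on the system of Theorem 4 with probability tending to one.

## 8. Conclusion & Future Work

For sequential FIFO services that satisfy Definition 1 and have an exponential moment, we determined up to constants how much independence an SLA needs. The order is logarithmic in the length of the composition. For M/M/1 queues we obtained the order of the worst-case quantile for every $k$, and showed that simulating blocks of $k$ consecutive services attains it.

The constant $C$ in Theorem 4 is large and has not been optimized. The theorem describes scaling, and gives no numerical bound for a workflow of a handful of tasks. It also concerns the worst coupling, and does not say that such couplings are common in deployed systems.

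Three questions remain open. The first is the exact behaviour of $Q_\tau(n,k)/n$ when $k/\log n$ tends to a constant, including whether it exceeds the mean for every such constant. The second concerns heavy tails, where Theorem 4 can still be applied but (5) cannot. The third is which property of a general workflow graph takes the place of the length $n$.
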